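\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,braket}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathop{\mathbf{E}}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\dtr}{d_{\mathrm{tr}}}
\newcommand{\proj}[1]{\ket{#1}\!\bra{#1}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\frC}{\mathfrak{C}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\SUBEXP}{\mathsf{BQSUBEXP}}
\newcommand{\pBQE}{\mathsf{pureStateBQE}}
\newcommand{\pSUB}{\mathsf{pureStateBQSUBEXP}}
\newcommand{\pSIZE}{\mathsf{pureStateBQSIZE}}
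\newcommand{\pPoly}{\mathsf{pureStateBQP/poly}}
\newcommand{\pC}{\mathsf{pureState}\mathfrak{C}}

\title{A Short Proof That Learning Quantum States\\ Implies Circuit Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\frC$ be a class of polynomial-size quantum circuits. Chia, Liang, and Song proved that telling the $\ell$-qubit states of $\frC$ apart from Haar random states, in time $O(2^{\ell^c})$ with $2^{\ell^{0.99}}$ copies, implies circuit lower bounds for state synthesis. Their proof rests on the conditional pseudorandom generator of Arunachalam, Grilo, Gur, Oliveira, and Sundaram, which needs a long analysis of quantum hardness amplification, and on a circuit size hierarchy theorem for states.

We give a short proof that uses neither. One decoding lemma shows that a distinguisher lets us evaluate a low-degree polynomial anywhere from a small table of its values. Filling in a sequence of such tables simulates polynomial space, and a union bound supplies the hard states. Beyond basic quantum information, we import only Hoeffding's inequality, the Solovay--Kitaev theorem, and polynomial factoring. The proof allows more copies than the original, and it strengthens the consequence of learning from a fixed-polynomial lower bound to a superpolynomial one.
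\end{abstract}

\tableofcontents

\section{Introduction}

In \emph{quantum state tomography} one receives copies of an unknown state and must describe it. Arbitrary states need exponentially many copies, so it is natural to restrict attention to states with small circuits. Fast algorithms are known only for quite limited circuit classes.

Chia, Liang, and Song \cite{CLS} gave a reason for this: even a very weak learner would prove circuit lower bounds. Their lower bounds concern the state synthesis classes of Rosenthal and Yuen \cite{RY}, in which a classical input $x$ names a state $\ket{\psi_x}$ to be prepared. This paper gives a simpler proof of their main theorem \cite[Theorem 6.3]{CLS} and of its two corollaries. Throughout, $\ell$ is the number of qubits in the state handed to the learner.

\begin{theorem}[Informal statement of Corollary~\ref{cor:learn}]\label{thm:inf1}
Let $\frC$ be a class of polynomial-size circuits that standard quantum circuits can simulate. If the states of $\frC$ can be learned from $2^{\ell^{0.99}}$ copies in time $O(2^{\ell^c})$, then some sequence of pure states can be prepared in time $2^{O(n)}$ but has no polynomial-size $\frC$-circuits.
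\end{theorem}

The corresponding result \cite[Corollary 6.5]{CLS} gives a separate hard sequence for each size bound $n^k$. Here one sequence works for all $k$. As in that paper, the learner is needed only to distinguish the states of $\frC$ from random ones.

\begin{theorem}[Informal statement of Theorem~\ref{thm:main}]
Suppose the states of $\frC$ can be distinguished from Haar random states using $m$ copies and time $O(2^{\ell^c})$, with advantage at least $3m^2/2^\ell$. Then one of the following holds.
\begin{itemize}
\item For each $k$, some sequence of pure states can be prepared in time $O(2^{n^\gamma})$ for all $\gamma>0$, but has no quantum circuits of size $O(n^k)$.
\item Some sequence of pure states can be prepared in time $2^{O(n)}$, but has no polynomial-size $\frC$-circuits.
\end{itemize}
\end{theorem}

\subsection{Proof Techniques}

\paragraph{The Earlier Proof}
The argument of \cite{CLS} splits on whether a state version of $\PSPACE$ can be simulated in subexponential quantum time. If it cannot, the separation is transferred to languages and fed to the pseudorandom generator of \cite{AGGOS}. The generator is turned into a pseudorandom function and then into pseudorandom states. Most of the difficulty is inside the generator, whose analysis extends the direct product decoder of \cite{IJKW} to circuits whose randomness cannot be fixed. If the simulation is possible, a hard state is found using the packing bounds of \cite{OKHH} and a polynomial-space algorithm for trace distance.

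\paragraph{Tables in Place of Circuits}
We keep the win-win structure and prove both halves directly. Apply the Nisan--Wigderson generator \cite{NW} to a low-degree polynomial $p$, and use its output as the signs of a state. If all such states have small $\frC$-circuits, the distinguisher breaks the generator. We show that one can then compute $p(x)$, for any $x$, from a table of $p$ on a small random set chosen independently of $x$ (Lemma~\ref{lem:decode}). One trial of the decoder rarely proposes the right value, but it proposes a wrong value even more rarely, so a plurality vote succeeds.

A polynomial-space computation is a short chain of low-degree polynomials, each easily computed from the one before. We therefore compute each table from the previous table. No circuit for any polynomial is built or tested, and the distinguisher's randomness is never fixed. For this reason a quantum distinguisher is no harder to handle than a classical one.

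\paragraph{Hard States by Counting}
A state with random signs on $O(\log n)$ qubits has low fidelity with the output of every circuit of size $n^k$. Fidelity with a pure state is a sum over computation paths, so the first such state can be found in polynomial space. The fast simulation of $\PSPACE$ then prepares it.

\subsection{Related Work}

Lower bounds from classical learning were proved in \cite{FK,OS}, among other works, and from quantum learning of Boolean functions in \cite{AGGOS}. The statements we prove are due to \cite{CLS}, as is the plan of combining a win-win argument with phase states and the SWAP test. We know of no other proof of them. More recently, Li and Parham \cite{LP} used pseudorandomness in the opposite direction, as a barrier to lower bounds for state preparation.

The tools in Section~\ref{sec:pseudo} are known, and our contribution there is a short way of combining them. Reconstruction along a downward self-reduction is due to Impagliazzo and Wigderson \cite{IW}, and for $\PSPACE$ to Trevisan and Vadhan \cite{TV}. List decoding along a line through a point of known value is due to Sudan, Trevisan, and Vadhan \cite{STV}. Goldreich and Rothblum \cite{GR} made such reductions uniform using labeled samples, and Chen and Tell \cite{CT} apply them layer by layer. Closest to Lemma~\ref{lem:decode} is the work of Ta-Shma \cite{TS} on extractors against quantum storage. He observed that the decoder of \cite{STV} tolerates a probabilistic oracle, and combined it with the Nisan--Wigderson generator using non-uniform advice. The lemmas of Section~\ref{sec:learn} are also known. We credit them there and include their proofs.

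\subsection{Discussion and Open Questions}

We treat the main theorem of \cite{CLS}, on state synthesis. The variants for languages and unitaries in the appendices of that paper are not covered here.

For classes that standard circuits can simulate, Corollary~\ref{cor:dist} shows that the second alternative always holds at inverse-exponential accuracy. We do not know whether this is true for classes with arbitrarily powerful gates. We also leave open the question from \cite{CLS} of whether a polynomial-time distinguisher gives hard states that take less than exponential time to prepare.

\section{Preliminaries}

\subsection{Quantum States and Circuits}

Trace distance $\dtr$ bounds the difference in acceptance probability of any test. We use the standard inequalities
\begin{equation}\label{eq:dist}
\begin{gathered}
\dtr(\ket\psi,\rho)\ge 1-\braket{\psi|\rho|\psi},\\
\dtr(\ket\psi^{\otimes m},\ket\phi^{\otimes m})\le \sqrt m\,\dtr(\ket\psi,\ket\phi)\le\sqrt m\,\lVert\ket\psi-\ket\phi\rVert .
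\end{gathered}
\end{equation}
The first comes from measuring $\proj\psi$, and the others from $\dtr(\ket\psi,\ket\phi)^2=1-|\braket{\psi|\phi}|^2$. For Haar random $\ket\psi\in\mathbb C^N$,
\begin{equation}\label{eq:haar}
\E\,\proj\psi^{\otimes m}=\Pi_m/\Delta_m,\qquad \Delta_m=\tr\,\Pi_m=\tbinom{N+m-1}{m},
\end{equation}
where $\Pi_m$ projects onto the symmetric subspace \cite{Har}.

Standard circuits use the gates $\{H,\mathrm{CNOT},T\}$, which implement Toffoli gates exactly. By the Solovay--Kitaev theorem \cite{DN}, a one- or two-qubit gate can be approximated to error $\eta$ in time $\poly(\log 1/\eta)$. We identify $\{0,1\}^\ell$ with $\{0,\dots,2^\ell-1\}$. The \emph{phase state} of a string $w$ of length $2^\ell$ is
\[
\ket{\Phi_w}=2^{-\ell/2}\sum_{a\in\{0,1\}^\ell}(-1)^{w_a}\ket a .
\]
Given $w$, it can be prepared exactly in time $2^{O(\ell)}$.

\subsection{State Synthesis Complexity Classes}

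We follow the definitions of \cite{CLS}. Each class below consists of sequences $(\ket{\psi_x})_{x\in\{0,1\}^*}$ of pure states on $\poly(n)$ qubits, where $n=|x|$. A subscript $\delta$ means that, for all long enough $x$, a circuit of the stated kind outputs a state within trace distance $\delta(n)$ of $\ket{\psi_x}$.
\begin{itemize}
\item For $\pBQE_\delta$, the circuit is computed from $x$ in time $2^{O(n)}$ and may contain measurements. For $\pSUB_\delta$, this can be done in time $O(2^{n^\gamma})$ for every $\gamma>0$.
\item For $\pSIZE[s]_\delta$, the circuit is unitary, has $O(s(n))$ gates, depends arbitrarily on $x$, and may discard ancillas at the end. The union over polynomials $s$ is $\pPoly_\delta$.
\item For $\pC_\delta$, the circuit is a non-uniform polynomial-size $\frC$-circuit.
\end{itemize}
The subscript $\exp$ denotes the intersection over all $\delta=e^{-\poly(n)}$. The language class $\SUBEXP$ is $\bigcap_{\gamma>0}\mathsf{BQTIME}[2^{n^\gamma}]$.

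Let $\calC_\ell$ be the set of pure $\ell$-qubit states prepared exactly by $\frC$-circuits of size $\poly(\ell)$, and let $\calC=\bigcup_\ell\calC_\ell$. A guarantee for $\calC_\ell$ is required to hold, for each polynomial size bound, once $\ell$ is large enough.

We use the conventions under which \cite[Lemmas 4.3 and 6.2]{CLS} operate. The state by which a $\frC$-circuit approximates a pure target is one of the pure states prepared by $\frC$. The class is closed under restrictions, which is used only to measure size against $\ell$ rather than a polynomially related input length. Error bounds are non-increasing, so accuracy $\delta(n)$ implies accuracy $\delta(\ell)$ when $\ell\le n$. Together these give the only property of $\frC$ that the main theorem needs:
\begin{itemize}
\item[$(\ast)$] Let $(\ket{\psi_x})\in\pC_\delta$ and fix $k$. For large $\ell$, every $\ell$-qubit $\ket{\psi_x}$ with $\ell\le|x|\le\ell^k$ is within $\delta(\ell)$ of a state in $\calC_\ell$, with one polynomial size bound for all of them.
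\end{itemize}

\begin{remark}
Since states may have $\poly(n)$ qubits, the separation $\pSUB_{\exp}\not\subset\pSIZE[n^k]_{0.49}$ holds for a trivial reason: $O(n^k)$ gates cannot touch every qubit of $\ket1^{\otimes n^{k+1}}$. This is clearly not what \cite{CLS} intend, and we make no use of it. Call a sequence \emph{narrow} if $\ket{\psi_x}$ has at most $|x|$ qubits for all long $x$. Every separation we prove is witnessed by a narrow sequence.
\end{remark}

\section{Pseudorandomness}\label{sec:pseudo}

This section shows that breaking a certain generator gives a fast algorithm for $\PSPACE$.

Fix $\ell\ge1$, put $N=2^\ell$, and let $d\le N$ be prime. Let $\F$ be the field of size $q=N^{10}$. We write its elements as $10\ell$-bit strings, using the first irreducible polynomial of that degree, and let $\langle r,y\rangle$ be the inner product of these strings modulo $2$.

View $a\in\{0,1\}^\ell$ as the coefficient vector of a polynomial $a(\cdot)$ of degree less than $\ell$ over $\mathbb Z_d$. For a matrix $z\in\F^{d\times d}$, define the \emph{block}
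\[
z_a=\big(z[k,a(k)]\big)_{k\in\mathbb Z_d}\in\F^d .
\]
Two distinct blocks share fewer than $\ell$ positions of $z$, because the two polynomials agree at fewer than $\ell$ points.

\begin{definition}[Nisan--Wigderson generator \cite{NW}]
For $p:\F^d\to\F$, $z\in\F^{d\times d}$ and $r\in\F$, let $G_p(z,r)$ be the $N$-bit string whose $a$-th bit is $\langle r,p(z_a)\rangle$. A quantum algorithm $D$, with $N$ classical input bits and one output bit, \emph{breaks} $G_p$ if
\[
\big|\Pr[D(G_p(z,r))=1]-\Pr[D(w)=1]\big|\ge 1/N
\]
for uniformly random $z$, $r$ and $w\in\{0,1\}^N$.
\end{definition}

Every call to $D$ below is a fresh run on a classical input.

\subsection{Evaluating a Polynomial From a Small Table}

We first obtain a weak guess, by Yao's next-bit predictor \cite{Yao} followed by Fourier sampling as in \cite{GL,AC}.

\begin{lemma}\label{lem:guess}
There is an algorithm that takes an index $i$ and the values $(p(z_a))_{a<i}$, uses $\poly(N)$ time and calls to $D$, and outputs an element of $\F$. If $D$ breaks $G_p$ and $(z,i)$ is uniform, the output is $p(z_i)$ with probability at least $4/N^4$.
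\end{lemma}
\begin{proof}
For each $r\in\F$, run $D$ on a string whose bits $a<i$ are those of $G_p(z,r)$ and whose other bits are fresh coins. Set $h(r)=(-1)^{u+b}$, where $u$ is the coin in position $i$ and $b$ is the answer of $D$. Compute $\hat h(y)=\E_r h(r)(-1)^{\langle r,y\rangle}$ for all $y\in\F$. Output $y$ with probability $\hat h(y)^2$. These probabilities sum to $1$ by Parseval's identity.

Let $P_i$ be the probability that $b=1$ for fixed $i$ and uniform $z,r$, so that $|P_N-P_0|\ge1/N$. Conditioned on $u=\langle r,p(z_i)\rangle$, this probability is $P_{i+1}$. Conditioned on the opposite event it is therefore $2P_i-P_{i+1}$. As $(-1)^b=1-2b$, we get $\E\,\hat h(p(z_i))=2(P_i-P_{i+1})$. Averaging over $i$ gives $|\E\,\hat h(p(z_i))|\ge2/N^2$. By Jensen's inequality, the success probability $\E[\hat h(p(z_i))^2]$ is at least $4/N^4$.
\end{proof}

The guesses will be corrected by Sudan's algorithm. Write $\F^*=\F\setminus\{0\}$.

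\begin{lemma}[\cite{Sud}]\label{lem:sudan}
Given $(y_t)_{t\in\F^*}$, at most $N^4$ polynomials $g$ of degree at most $d$ satisfy $g(t)=y_t$ for at least a $2/N^4$ fraction of $t\in\F^*$. They can be listed in time $\poly(N)$.
\end{lemma}
\begin{proof}
Put $J=N^4$ and $M=q-1$, so that $M>dJ^2$. Find a nonzero $Q(t,Y)$ with $\deg_tQ\le M/J$ and $\deg_YQ\le J$ that vanishes at all $M$ points $(t,y_t)$. This is a homogeneous linear system with more unknowns than equations. For $g$ as in the statement, $Q(t,g(t))$ has at least $2M/J$ roots and degree at most $M/J+dJ<2M/J$. Hence it is zero, and $Y-g(t)$ divides $Q$. There are at most $J$ such factors. We find them by factoring $Q$, which takes deterministic time polynomial in its degree and $q$ \cite{Len}.
\end{proof}

Let $K=2dN^8$. For a tuple $\mathbf z$ of $K$ matrices, let $B(\mathbf z)\subseteq\F^d$ consist of the points that differ in fewer than $\ell$ coordinates from some block of one of the matrices. Then
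\[
|B(\mathbf z)|\le KN(dq)^\ell=2^{O(\ell^2)} .
\]

\begin{lemma}\label{lem:decode}
There is an algorithm that takes $\mathbf z$, the table of $p$ on $B(\mathbf z)$, and a point $x\in\F^d$, and uses $2^{O(\ell^2)}$ time and calls to $D$. If $p$ has total degree at most $d$ and $D$ breaks $G_p$, then for every $x$ it outputs $p(x)$ with probability at least $1-e^{-d}$, over uniform $\mathbf z$ and its own randomness.
\end{lemma}
\begin{proof}
Run the following trial independently for each matrix $z$ in $\mathbf z$.
\begin{enumerate}
\item Choose uniform $i\in\{0,1\}^\ell$ and $\tau\in\F^*$, and set $v=(z_i-x)/\tau$. For $t\in\F^*$, let $z(t)$ be $z$ with block $i$ overwritten by $x+tv$.
\item For each $t\in\F^*$, apply Lemma~\ref{lem:guess} to $(z(t),i)$ and call the output $y_t$. The values it needs are in the table, since for $a\ne i$ the block $z(t)_a$ differs from $z_a$ in fewer than $\ell$ coordinates.
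\item Let $\Lambda$ be the list from Lemma~\ref{lem:sudan}. Cast one vote for each element of the set
\[
\{g(0): g\in\Lambda,\ g(\tau)=p(z_i)\}.
\]
\end{enumerate}
Output a value with the most votes.

Consider one trial, and let $f(t)=p(x+tv)$. This polynomial has degree at most $d$, with $f(0)=p(x)$ and $f(\tau)=p(z_i)$. For any fixed $i$ and $\tau$, the vector $v$ and the entries of $z$ outside block $i$ are uniform and independent. So each pair $(z(t),i)$ is uniform. Moreover, $f$ and all the $z(t)$ are determined by $i$, $v$ and those entries, so $\tau$ is independent of $(f,\Lambda)$.

By Lemma~\ref{lem:guess}, the fraction of $t$ with $y_t=f(t)$ has mean at least $4/N^4$. It lies in $[0,1]$, so it is at least $2/N^4$ with probability at least $2/N^4$. In that event $f\in\Lambda$ and $p(x)$ gets a vote.

A wrong value gets a vote only if some $g\in\Lambda\setminus\{f\}$ agrees with $f$ at $\tau$. By the independence of $\tau$, this has probability at most $N^4d/(q-1)<1/N^4$.

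Let $X$ be the indicator that $p(x)$ gets a vote, minus the indicator that some wrong value does. Then $X\in[-1,1]$ and $\E X\ge1/N^4$. By Hoeffding's inequality, the sum of $X$ over the $K$ trials is positive except with probability at most $\exp(-K/(2N^8))=e^{-d}$. When it is positive, $p(x)$ has strictly more votes than any other value.
\end{proof}

\subsection{Simulating Polynomial Space}

The next lemma is the usual arithmetization of repeated squaring; compare \cite{LFKN,Sha,TV}.

\begin{lemma}\label{lem:chain}
Let $L\in\PSPACE$. For each $n$ there are a prime $d$ with $n\le d\le\poly(n)$ and an integer $R\le d$, both computable in time $\poly(n)$, and polynomials $p_0,\dots,p_R$ over $\F_2$, in $d$ variables and of degree at most $d$, such that over any extension field:
\begin{enumerate}
\item $p_0$ can be evaluated with $\poly(n)$ operations;
\item $p_{j+1}(x)$ is the sum or the product of two values of $p_j$, where the operation and the two points are computable in polynomial time from $(j,x)$;
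\item from $y\in\{0,1\}^n$ one can compute in polynomial time a point $x_y$ such that $p_R(x_y)=1$ if and only if $y\in L$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take a one-tape polynomial-space machine for $L$ with a single accepting configuration, which it never leaves. Encode configurations cell by cell in $S=\poly(n)$ bits, storing the state in the scanned cell. Bit $k$ of the successor of $u$ depends on $O(1)$ bits of $u$, so it is a polynomial $f_k(u)$ of constant degree. Define
\[
A_0(u,v)=\prod_{k=1}^S\big(1+v_k+f_k(u)\big),\qquad
A_{i+1}(u,v)=\sum_{w\in\{0,1\}^S}A_i(u,w)A_i(w,v).
\]
On Boolean inputs, $A_i(u,v)$ indicates whether $u$ becomes $v$ after $2^i$ steps. So $A_S$, evaluated at the initial and accepting configurations, decides $L$. The recursion increases neither the degree in $u$ nor the degree in $v$, so both stay $O(S)$.

Now perform each sum one variable at a time. For $0\le i<S$ and $0\le k\le S$, let $A_{i,k}(u,v,w)$ be $A_i(u,w)A_i(w,v)$ summed over all Boolean values of $w_1,\dots,w_k$. Then $A_{i,0}$ is a product of two values of $A_i$, each $A_{i,k+1}$ is a sum of two values of $A_{i,k}$, and $A_{i,S}=A_{i+1}$. Let $p_0,\dots,p_R$ be $A_0$ followed by the $A_{i,k}$ in lexicographic order. Take $d$ to be the least prime exceeding $n$, $R$, $3S$ and the $O(S)$ degree bound, and add unused variables.
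\end{proof}

\begin{lemma}\label{lem:tables}
With $L$, $n$, $d$ and $p_j$ as above, suppose that $d\le N$ and that $D$ breaks $G_{p_j}$ for every $j<R$. Then a uniform algorithm decides $L$ on inputs of length $n$ using $2^{O(\ell^2)}$ time and calls to $D$, with error at most $2^{O(\ell^2)}e^{-d}$.
\end{lemma}
\begin{proof}
On input $y$, draw independent tuples $\mathbf z_0,\dots,\mathbf z_{R-1}$. Put $B_j=B(\mathbf z_j)$ for $j<R$, and $B_R=\{x_y\}$. Tabulate $p_0$ on $B_0$ directly. Given the table of $p_j$ on $B_j$, tabulate $p_{j+1}$ on $B_{j+1}$ by applying Lemma~\ref{lem:decode} twice per entry. The last table gives the answer.

There are at most $2\sum_j|B_j|=2^{O(\ell^2)}$ applications. The points at which $p_j$ is requested are determined by $B_{j+1}$, so they are independent of $\mathbf z_j$. If each application were given the correct table, it would therefore fail with probability at most $e^{-d}$. The actual run agrees with this ideal run up to the first failure, so a union bound completes the proof.
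\end{proof}

\section{Quantum State Learning}\label{sec:learn}

We recall the two tasks considered in \cite{CLS}. As before, $N=2^\ell$.

\begin{definition}
The \emph{bias} of an algorithm on $\ket\psi$ is its acceptance probability on $\ket\psi^{\otimes m}$ minus the Haar average of that probability. The class $\calC$ is \emph{$(m,t,\eps)$-distinguishable} if a uniform time-$t$ quantum algorithm using $m\ge1$ copies has bias at least $\eps$ in absolute value on every state of $\calC_\ell$.
\end{definition}

\begin{definition}
The class $\calC$ is \emph{$(m,t,1-\eta,1-\lambda)$-learnable} if a uniform time-$t$ quantum algorithm, given $m$ copies of any $\ket\psi\in\calC_\ell$, outputs with probability at least $\lambda$ a circuit preparing a state $\rho$ with $\dtr(\ket\psi,\rho)\le1-\eta$.
\end{definition}

Brakerski and Shmueli \cite{BS} showed that random phase states look Haar random. The proof below is along the lines of \cite{AGQY}.

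\begin{lemma}\label{lem:phase}
For uniform $w\in\{0,1\}^N$, the expected bias of any $m$-copy algorithm on $\ket{\Phi_w}$ is at most $m^2/N$ in absolute value.
\end{lemma}
\begin{proof}
We may assume $m\le N$. Let $\rho=\E_w\proj{\Phi_w}^{\otimes m}$. If the tuple $\mathbf a$ has $m$ distinct entries, then $\braket{\mathbf b|\rho|\mathbf a}$ is $N^{-m}$ when $\mathbf b$ is a reordering of $\mathbf a$, and is $0$ otherwise. For an $m$-element set $S$, let $\ket S$ be the uniform superposition of its orderings. The vectors $\ket S$ are orthonormal. They are eigenvectors of $\rho$ with eigenvalue $m!/N^m\ge1/\Delta_m$, and of $\Pi_m/\Delta_m$ with eigenvalue $1/\Delta_m$. Both density matrices therefore dominate $\sigma=\sum_S\proj S/\Delta_m$. By the triangle inequality, their trace distance is at most
\[
1-\tr\,\sigma=1-\prod_{j=0}^{m-1}\frac{N-j}{N+j}\le\sum_{j=0}^{m-1}\frac{2j}N\le\frac{m^2}N. \qedhere
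\]
\end{proof}

The following reduction is that of \cite[Lemma 4.5]{CLS}. The bound on Haar fidelity within its proof is due to \cite{BM}.

\begin{lemma}\label{lem:swap}
If $\calC$ is $(m,t,1-\eta,1-\lambda)$-learnable, then it is $\big(m+1,\ \poly(t,\ell),\ \frac12(\eta\lambda-\frac{m+1}N)\big)$-distinguishable.
\end{lemma}
\begin{proof}
Run the learner on $m$ copies and prepare its hypothesis $\rho$, taking $\ket{0^\ell}$ if the output is malformed. The SWAP test between $\rho$ and the last copy accepts with probability $\frac12+\frac12\E\braket{\psi|\rho|\psi}$. For $\ket\psi\in\calC_\ell$, the expectation is at least $\eta\lambda$ by \eqref{eq:dist}.

For Haar random $\ket\psi$, view the learner as a POVM $\{E_h\}$ with hypotheses $\rho_h$. By \eqref{eq:haar} and $\Pi_{m+1}\preceq\Pi_m\otimes I$, the expectation is
\[
\sum_h\frac{\tr[(E_h\otimes\rho_h)\Pi_{m+1}]}{\Delta_{m+1}}\le\sum_h\frac{\tr[E_h\Pi_m]}{\Delta_{m+1}}=\frac{\Delta_m}{\Delta_{m+1}}=\frac{m+1}{N+m}. \qedhere
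\]
\end{proof}

\section{\texorpdfstring{Hard States When $\PSPACE\subseteq\SUBEXP$}{Hard States When PSPACE Is in BQSUBEXP}}

We now turn a fast simulation of polynomial space into lower bounds.

\begin{lemma}\label{lem:hard}
Let $s$ be large, $r=\lceil2\log_2s\rceil$ and $M=2^r$. There is a string $w\in\{0,1\}^M$ such that $\braket{\Phi_w|\rho|\Phi_w}<1/2$ for every $r$-qubit state $\rho$ output by a unitary circuit with at most $s$ gates, where ancillas may be discarded. The lexicographically first such string, $w(s)$, is computable in space $\poly(s)$.
\end{lemma}
\begin{proof}
Fix a unit vector $\ket v$ and let $w$ be uniform. Hoeffding's inequality, applied to the real and imaginary parts of $\braket{\Phi_w|v}$, gives
\[
\Pr\big[\,|\braket{\Phi_w|v}|^2\ge1/2\,\big]\le4e^{-M/8}.
\]
After deleting idle ancillas, there are $2^{O(s\log s)}$ circuits. Fix an eigenbasis for the output of each. Since $M\ge s^2$, a union bound gives a $w$ whose squared overlap with all $M\cdot2^{O(s\log s)}$ basis vectors is below $1/2$. This $w$ has the required property.

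To find $w(s)$, enumerate strings and circuits. For a circuit with $h$ Hadamard gates, expand $2^hM\braket{\Phi_w|\rho|\Phi_w}$ over pairs of computation paths. There are $2^{\poly(s)}$ terms, and each is $0$ or an easily computed power of $e^{i\pi/4}$. Counting the terms of each kind gives the sum exactly, as an element of $\mathbb Z[\sqrt2]$, in polynomial space.
\end{proof}

Taking the first hard object in this way goes back to Kannan \cite{Kan}. Part (a) of the next lemma is what \cite[Theorem 6.3]{CLS} asks for. Part (b) gives the superpolynomial bound in Theorem~\ref{thm:inf1}.

\begin{lemma}\label{lem:diag}
If $\PSPACE\subseteq\SUBEXP$, then narrow sequences witness both of the following:
\begin{enumerate}
\item[(a)] $\pSUB_{\exp}\not\subset\pSIZE[n^k]_{0.49}$ for every $k\ge1$;
\item[(b)] $\pBQE_{\exp}\not\subset\pPoly_{0.49}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $k$ be an integer and $s=n^{k+1}$. Assign to every input of length $n$ the state $\ket{\Phi_{w(s)}}$, which has $O(\log n)$ qubits. By \eqref{eq:dist}, it is more than $1/2$ away from the output of every circuit of size $s$.\footnote{By Solovay--Kitaev, it is then more than $0.49$ away from the output of any $O(n^k)$ arbitrary one- and two-qubit gates.} The language $\{(1^s,a):w(s)_a=1\}$ is in $\PSPACE$. So for every $\gamma>0$ we can compute all of $w(s)$ in time $O(2^{n^\gamma})$, using majority votes to reach any error $e^{-\poly(n)}$, and then prepare its phase state.

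(b) We merge the sequences from (a) by letting $x$ name the algorithm. The state must be pure even when that algorithm is unreliable, which we arrange by uncomputing, as in \cite{BBBV}, and postselecting.

Read $x\in\{0,1\}^n$ as the padded code of a deterministic machine, and run it on $1^n$ for $2^n$ steps. If it does not print a unitary circuit $V$ with $2^r$ designated output qubits, for some $1\le r\le n$, put $\ket{\psi_x}=\ket0$. Otherwise let $Z_a$ be the Pauli $Z$ on output qubit $a$, and define the $r$-qubit state
\[
\ket{\psi_x}\propto\sum_a b_a\ket a,\qquad b_a=\braket{0|V^\dagger Z_0Z_aV|0}\in[-1,1].
\]
To prepare it, apply $\sum_a\proj a\otimes V^\dagger Z_0Z_aV$ to $\ket+^{\otimes r}\ket0$ and measure the second register. The all-zero outcome leaves exactly $\ket{\psi_x}$, and it has probability at least $2^{-r}$ because $b_0=1$. So $4^n$ attempts all fail with probability at most $\exp(-2^n)$, and the sequence is in $\pBQE_{\exp}$.

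Fix $k$, and let $w=w(n^{k+1})$. By the proof of (a) and deferred measurement, for every large $n$ some $x$ yields a circuit $V$ that outputs $w$ with probability $1-o(1)$. Then $b_a=(-1)^{w_0+w_a}(1-o(1))$ uniformly in $a$, so $\dtr(\ket{\psi_x},\ket{\Phi_w})=o(1)$. Hence $\ket{\psi_x}$ is more than $0.49$ away from the output of every circuit of size $n^{k+1}$.
\end{proof}

\section{Circuit Lower Bounds from Learning}

\subsection{From State Distinguishers to Broken Generators}

It remains to show that a state distinguisher breaks the generators of Section~\ref{sec:pseudo}. Only the absolute value of its bias is promised to be large, so the biases might cancel when we average over seeds. We rule this out by joining all our states to a common one in small steps.

\begin{lemma}\label{lem:collapse}
Suppose $\calC$ is $(m,O(2^{\ell^c}),\eps)$-distinguishable, where $c\ge2$ and $\eps\ge2m^2/2^\ell+\sqrt m\,\delta$. If every narrow sequence in $\pBQE_{\exp}$ lies in $\pC_\delta$, then $\PSPACE\subseteq\SUBEXP$.
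\end{lemma}
\begin{proof}
Fix $L\in\PSPACE$. A \emph{key} is a tuple $\kappa=(n,\ell,j,z,r,\theta)$. Here $n$ determines $d$ and $p_0,\dots,p_R$ by Lemma~\ref{lem:chain}, $N=2^\ell\ge d$, $j<R$, $(z,r)$ is a seed for the generator, and $\theta\in\{0,\frac1N,\frac2N,\dots,1\}$. Keys are written as strings of length between $d^2\ell$ and $O(d^2\ell)$. Define
\[
\ket{\psi_\kappa}=\frac1{\sqrt N}\sum_{a\in\{0,1\}^\ell}e^{i\pi\theta w_a}\ket a,\qquad\text{where }w=G_{p_j}(z,r),
\]
and assign $\ket0$ to strings that are not keys.

The recursion in Lemma~\ref{lem:chain} has depth at most $d$ and branching $2$, so $w$ is computable in time $2^{O(d+\ell)}$. Given $w$, prepare the uniform superposition, compute $w_a$ into an ancilla, apply a Solovay--Kitaev approximation of $\mathrm{diag}(1,e^{i\pi\theta})$, and uncompute. Thus the sequence is narrow and in $\pBQE_{\exp}$. By assumption it is in $\pC_\delta$.

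Now fix $\gamma\in(0,1)$, let $n$ be large, and set $\ell=\lceil n^{\gamma/(2c)}\rceil$. Then $d\le N$, and the keys with this $n$ and $\ell$ have length $\poly(\ell)$. By $(\ast)$ and \eqref{eq:dist}, the bias on each of their states has absolute value at least $\eps-\sqrt m\,\delta\ge2m^2/N$.

Changing $\theta$ by $1/N$ moves the vector $\ket{\psi_\kappa}$ by at most $\pi/N$. By \eqref{eq:dist}, this changes the bias by at most $\pi\sqrt m/N<4m^2/N$, which cannot flip its sign. At $\theta=0$ every one of these states is $\ket+^{\otimes\ell}$. So all the biases have the same sign, including those at $\theta=1$, where $\ket{\psi_\kappa}=\ket{\Phi_w}$.

Let $D(w)$ prepare $m$ copies of $\ket{\Phi_w}$ and run the distinguisher. This takes time $2^{O(\ell^c)}$, as $\eps\le1$ forces $m\le N$. For $w=G_{p_j}(z,r)$ with a uniform seed, the expected bias is at least $2m^2/N$ in absolute value. For uniform $w$ it is at most $m^2/N$, by Lemma~\ref{lem:phase}. So $D$ breaks $G_{p_j}$ for every $j<R$. Lemma~\ref{lem:tables} now decides $L$ in time $2^{O(\ell^c)}=O(2^{n^\gamma})$, with error at most $2^{O(\sqrt n)}e^{-n}=o(1)$.
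\end{proof}

\subsection{The Win-win Argument}

\begin{theorem}\label{thm:main}
Let $\frC$ be closed under restrictions, let $\delta$ be an error bound, and let $c\ge2$. Suppose $\calC$ is $(m,t,\eps)$-distinguishable with
\[
t=O(2^{\ell^c})\qquad\text{and}\qquad\eps\ge\frac{2m^2}{2^\ell}+\sqrt m\,\delta .
\]
Then at least one of the following holds, with narrow witnesses:
\begin{enumerate}
\item[(i)] $\pSUB_{\exp}\not\subset\pSIZE[n^k]_{0.49}$ for all $k\ge1$, and also
\[
\pBQE_{\exp}\not\subset\pPoly_{0.49};
\]
\item[(ii)] $\pBQE_{\exp}\not\subset\pC_\delta$.
\end{enumerate}
\end{theorem}
\begin{proof}
If no narrow sequence witnesses (ii), Lemma~\ref{lem:collapse} gives $\PSPACE\subseteq\SUBEXP$. Lemma~\ref{lem:diag} then gives (i).
\end{proof}

Theorem 6.3 of \cite{CLS} assumes that $m\le2^{\ell^{0.99}}$ and that $\eps$ exceeds $63\cdot4^{\ell^{0.99}}/2^\ell+\sqrt m\,\delta$. These conditions imply ours, so that theorem follows. The next two statements contain its Corollaries 6.4 and 6.5.

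\begin{corollary}\label{cor:dist}
Let $\frC$ be closed under restrictions, and suppose $\calC$ is $\big(O(2^{\ell^{0.99}}),\,O(2^{\ell^c}),\,2^{-\ell^{0.99}}\big)$-distinguishable for some $c\ge2$. Then either (i) holds or
\[
\pBQE_{\exp}\not\subset\pC_{\exp}.
\]
If $\pC_{\exp}\subseteq\pPoly_{0.49}$, the displayed separation holds in both cases.
\end{corollary}
\begin{proof}
Theorem~\ref{thm:main} applies with $\delta(n)=e^{-n}$, and $\pC_{\exp}\subseteq\pC_\delta$. The last sentence follows from the second separation in (i).
\end{proof}

\begin{corollary}\label{cor:learn}
Let $\frC$ be closed under restrictions, with $\pC_{\exp}\subseteq\pPoly_{0.49}$. Suppose $\calC$ is $(m,t,1-\eta,1-\lambda)$-learnable, where $m=O(2^{\ell^{0.99}})$, $t=O(2^{\ell^c})$ for some $c\ge2$, and $\eta\lambda\ge4\cdot2^{-\ell^{0.99}}$. Then $\pBQE_{\exp}\not\subset\pC_{\exp}$. In particular, the separation holds against $\frC$-circuits of size $O(n^k)$ for every $k$.
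\end{corollary}
\begin{proof}
For large $\ell$, Lemma~\ref{lem:swap} gives a distinguisher with $m+1$ copies, time $O(2^{\ell^{c+1}})$ and advantage at least $2^{-\ell^{0.99}}$. Apply Corollary~\ref{cor:dist}.
\end{proof}

\end{document}
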